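# Convergence of matching priors on compact spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A prior is matching at level $1-\alpha$ if its $1-\alpha$ credible regions are also $1-\alpha$ confidence sets. On compact parameter spaces, such priors come from fixed-point arguments that say nothing about their form. We identify them in large samples. Take a regular model with $d\ge2$ parameters and any fixed $\alpha$ below a threshold that depends only on $d$. Then every sequence of priors that are exactly matching for highest posterior density regions converges in total variation to one and the same prior. No regularity of the priors is assumed. The limit does not depend on $\alpha$: it is the unique normalized solution of the Ghosh–Mukerjee matching equation with no flux through the boundary. It is explicit in exponential families, and in general it is neither Jeffreys' prior nor the right Haar prior. In every dimension and at every level, it is the only possible limit in total variation.

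## 1. Introduction

A credible region has a prescribed probability given the data, and a confidence set has a prescribed probability given the parameter. A prior under which one region has both properties is called *matching*. Such priors are standard candidates for objective Bayesian inference. Outside group models, they have been studied by two separate theories.

The first is asymptotic and goes back to Welch and Peers (1963). One fixes a smooth prior, expands the coverage in powers of $n^{-1/2}$, and asks that the leading error vanish. For highest posterior density (HPD) regions this was done by Peers (1968) and Severini (1991) for a scalar parameter, and by Ghosh and Mukerjee (1993) in general; see Datta and Mukerjee (2004, Ch. 4). The outcome is an elliptic equation for the prior. It has no boundary condition, so for $d\ge2$ its solutions form an infinite-dimensional family.

The second theory is exact. Müller and Norets (2016) showed that matching priors exist on finite parameter spaces. Duanmu, Roy and Smith (2020) reached compact spaces, using continuous approximations to credible balls and HPD regions. These priors are fixed points. They depend on the sample size and the level, and they come with no guarantee of uniqueness or regularity.

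This paper connects the two theories. We show that exact matching priors converge to a solution of the asymptotic equation, and that exactness supplies the missing boundary condition.

Other finite-sample priors are known to have such limits. Capacity-achieving priors converge to Jeffreys' prior (Clarke and Barron, 1994; Scholl, 1998), and rescaled least favourable priors for a bounded normal mean converge to a squared cosine (Bickel, 1981). Those priors maximize a concave functional, and we have no such principle here. Coverage expansions are also unavailable, since they presuppose that the prior is smooth on the scale $n^{-1/2}$. Our main task is to show that exact matching itself rules out oscillation on that scale.

## 2. Methodological questions

Duanmu, Roy and Smith ask whether matching priors should be expected to exist and where they should be sought. Our results concern the second question, which has three parts.

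*Does exact matching single out a prior?* Under the hypotheses of Theorem 1 it does so in large samples: all matching priors merge.

*Does the prior depend on the level?* Such dependence is a natural objection to matching priors as a basis for inference. Over the range of levels in Theorem 1, it disappears in the limit.

*Is the prior a familiar one?* Often it is not. For normal data with unknown mean and standard deviation $\sigma$, the improper prior $\sigma^{-1}$ is exactly matching on the whole half-plane. On a compact parameter set, however large, exact matching priors converge instead to the density proportional to $\sigma^{5}$.

## 3. Confidence sets and highest posterior density regions

### 3.1. Models and preliminaries

The parameter space $\Theta\subset\mathbb R^d$ is the closure of a bounded connected open set with smooth boundary and outward normal $\mathbf n$. It lies in the interior of a compact convex set $\Theta^+$. For $\theta\in\Theta^+$, one observation has a strictly positive density $f(\theta,\cdot)$ with respect to a $\sigma$-finite measure. Discrete models are allowed. Put $l=\log f$. Subscripts on $l$ denote derivatives in $\theta$, and repeated indices are summed. Let
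$$I_{jk}=E_\theta(l_jl_k),\qquad (I^{jk})=I^{-1},\qquad \Gamma_j=I^{km}E_\theta(l_{jk}l_m).$$

**Assumption 1.** Distinct points of $\Theta^+$ give distinct distributions. The function $l$ is $C^4$ in $\theta$. Its derivatives of orders one to four are bounded over $\Theta^+$ by a function of the observation, each of whose moments is bounded uniformly over $\Theta^+$. The matrix $I$ is positive definite, and $I$ and $\Gamma$ are smooth.

The data $x$ consist of $n$ independent observations, with joint density $q(\theta,x)$ and law $P_\theta$. We write $dx$ for the dominating measure.

### 3.2. Matching priors

As in Duanmu, Roy and Smith (2020), a region is described by its rejection probability function $\varphi(\theta,x)$. This is the probability that $\theta$ is excluded when $x$ is observed.

**Definition 1.** A probability density $\pi$ on $\Theta$ is *HPD matching* at level $1-\alpha$ and sample size $n$ if there are measurable functions $\varphi(\theta,x)\in[0,1]$ and $c(x)\in(0,\infty)$ such that
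$$\varphi=1\ \text{ where }\pi q<c,\qquad \varphi=0\ \text{ where }\pi q>c, \tag{1}$$
$$\int_\Theta(\varphi-\alpha)\,\pi q\,d\theta=0\quad\text{for almost every }x, \tag{2}$$
$$E_\theta\,\varphi(\theta,\cdot)\le\alpha\quad\text{for almost every }\theta. \tag{3}$$

Conditions (1) and (2) describe the ordinary HPD region, with ties resolved in any way. Condition (3) is coverage.

By (1) and (3), $\pi>0$ almost everywhere. Integrating (2) then shows that (3) is an equality almost everywhere. We call $\theta$ *regular* if $0<\pi(\theta)<\infty$ and this equality holds.

Throughout, $\pi_n$ is an HPD matching prior at sample size $n$ and a fixed level $1-\alpha$. We write $\mathbb E_n$ for expectation under the joint law $\pi_n(\theta)q(\theta,x)\,d\theta\,dx$. For all bounded measurable $g_1,g_2$,
$$\mathbb E_n\big[(\varphi-\alpha)\{g_1(\theta)-g_2(x)\}\big]=0. \tag{4}$$

The definition is never vacuous.

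**Proposition 1.** *Under Assumption 1, an HPD matching prior exists for every $n$ and every $\alpha\in(0,1)$.*

## 4. Main result: Convergence on compact spaces

The limiting prior solves
$$\operatorname{div}\{I^{-1}(\nabla\pi+\Gamma\pi)\}=0\ \text{ in }\Theta,\qquad \mathbf n\cdot I^{-1}(\nabla\pi+\Gamma\pi)=0\ \text{ on }\partial\Theta. \tag{5}$$
The first equation is that of Ghosh and Mukerjee (1993), in divergence form. The adjoint operator is
$$\mathcal Lg=\operatorname{div}\xi-\Gamma\cdot\xi,\qquad\text{where }\xi=I^{-1}\nabla g. \tag{6}$$

We use two standard consequences of the Fredholm alternative, the maximum principle and elliptic regularity (Gilbarg and Trudinger, 1983). First, (5) has exactly one solution $\pi_*$ of integral one, and it is smooth and positive. Second, for every smooth $h$ there is a smooth $g$ with $\mathcal Lg=h-\int h\pi_*$ in $\Theta$ and $\mathbf n\cdot\xi=0$ on $\partial\Theta$.

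**Theorem 1.** *For each $d\ge2$ there is $\alpha_0(d)>0$ with the following property. Suppose that Assumption 1 holds and $0<\alpha\le\alpha_0(d)$. For each $n$, let $\pi_n$ be any HPD matching prior at level $1-\alpha$. Then*
$$\int_\Theta|\pi_n-\pi_*|\,d\theta\longrightarrow0 .$$

The identification of the limit needs no restriction on dimension or level. Let $\hat\theta$ be a measurable maximizer of $q(\cdot,x)$ over $\Theta^+$. Let $D_n(x)$ be the total variation distance between the posterior under $\pi_n$ and the normal law with mean $\hat\theta$ and covariance $\{nI(\hat\theta)\}^{-1}$.

**Theorem 2.** *Suppose that Assumption 1 holds, $d\ge1$ and $\alpha\in(0,1)$. For HPD matching priors $\pi_n$, along any sequence of sample sizes tending to infinity, the following are equivalent:*

1. $\mathbb E_nD_n\to0$;
2. $\pi_n$ *converges in total variation;*
3. $\pi_n\to\pi_*$ *in total variation.*

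In particular, a single prior that is HPD matching at a given level for infinitely many $n$ must be $\pi_*$. Theorem 1 amounts to saying that exact coverage at one high level forces the Bernstein–von Mises property in item 1.

## 5. Applications

**Corollary 1.** *Consider a minimal $d$-dimensional exponential family whose natural parameter $\eta(\theta)$ is a diffeomorphism of $\Theta^+$ into the interior of the natural parameter space. Then $\pi_*\propto|\det D\eta|^{-1}$, whatever the shape of $\Theta$.*

*Proof.* Let $T$ be the centred sufficient statistic, with covariance $\Sigma$. Then $l_m=\partial_m\eta\cdot T$, $l_{jk}=\partial_{jk}\eta\cdot T-I_{jk}$ and $I=(D\eta)^{\top}\Sigma\,D\eta$. Hence
$$\Gamma_j=\operatorname{tr}\{(D\eta)^{-1}\partial_jD\eta\}=\partial_j\log|\det D\eta|,$$
so the stated density satisfies $\nabla\pi+\Gamma\pi=0$. ∎

**Example 1 (Multinomial model).** Take the cell probabilities $p_1,\dots,p_d$ as parameter, with $p_0=1-\sum_{i\ge1} p_i$. Then $\pi_*\propto\prod_{i=0}^dp_i$. This is the Dirichlet$(2,\dots,2)$ density restricted to $\Theta$, whereas Jeffreys' prior is Dirichlet$(\frac12,\dots,\frac12)$.

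**Example 2 (Normal model).** For $\theta=(\mu,\sigma)$ we have $\eta=(\mu/\sigma^2,-1/(2\sigma^2))$, so $\pi_*\propto\sigma^5$. The right Haar prior $\sigma^{-1}$ also solves the differential equation in (5). Its flux is a nonzero constant, so it fails the boundary condition on every $\Theta$.

## 6. Discussion

Exact matching on a compact space determines a prior in large samples, and that prior can be found by solving a linear boundary value problem. Like HPD regions themselves, it depends on the parametrization.

Theorem 1 has two limitations. We have not computed $\alpha_0(d)$, and the proof gives a very small value, so it does not cover the 95% level. The proof also uses $d\ge2$ in an essential way, to average over directions. In the remaining cases Theorem 2 identifies the only possible limit, but convergence is open. Rates of convergence and marginal regions in the presence of nuisance parameters are not treated.

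## 7. Guide to the proofs

Section 8 contains estimates valid in every dimension and at every level. The central one is an exact gradient identity, which lets us avoid differentiating $\pi_n$. Section 9 uses it to prove Theorem 2.

Section 10 is the core of the paper. It proves an entropy inequality for the matching equations of the Gaussian shift model. Section 11 applies that inequality to local limits of $\pi_n$, sums over $\Theta$, and deduces Theorem 1. Section 12 proves Proposition 1.

## 8. A priori estimates

### 8.1. Notation and likelihood asymptotics

Outside Section 10, the positive constants $C$ and $\delta$ may depend on the model and on $\alpha$, but not on $n$ or $\pi_n$. They may change from line to line.

Let $\gamma$ be the standard normal density on $\mathbb R^d$, and let $z$ be the radius of the centred ball to which it gives mass $1-\alpha$. For standard normal $Z$, the divergence theorem gives
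$$\kappa:=E\big[1\{|Z|\le z\}e^{(|Z|^2-z^2)/2}\big]=E\big[(1\{|Z|>z\}-\alpha)Z_1^2\big]. \tag{7}$$
At sample size $n$, put
$$\Delta=\hat\theta-\theta,\qquad S=\nabla_\theta\log q,\qquad Z=\{nI(\hat\theta)\}^{1/2}\Delta,\qquad L=\frac{q(\theta,x)}{q(\hat\theta,x)},$$
$$u(\theta)=\log\pi_n(\theta),\qquad y(x)=\log\frac{c(x)}{q(\hat\theta,x)}+\frac{z^2}2,\qquad t=-\log L-\frac{z^2}2 .$$
Then (1) reads
$$\varphi=1\ \text{ if }u-y<t,\qquad\varphi=0\ \text{ if }u-y>t. \tag{8}$$

**Lemma 1.** *There are sets $G_n$ of samples and numbers $\varepsilon_n\to0$ such that the following hold under $P_\theta$, uniformly in $\theta\in\Theta$.*

*(a) $P_\theta(G_n)\to1$. On $\Theta\times G_n$ we have $L\le e^{-n|\Delta|^2/C}$, and $\big|\log L+|Z|^2/2\big|\le\varepsilon_n$ wherever $|Z|\le1/\varepsilon_n$.*

*(b) $Z$ is asymptotically standard normal, $\sqrt n\Delta$ and $S/\sqrt n$ are bounded in every $L^p$, and $t$ is bounded in $L^2$.*

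*(c) $\beta:=n\Delta-I^{-1}S$ is bounded in $L^2$, and*
$$E_\theta\big[(1\{|Z|>z\}-\alpha)\beta^i\big]\to\tfrac\kappa2\,(\partial_kI^{ki}+I^{ij}\Gamma_j).$$

*Proof.* The argument is classical. Apply Rosenthal's inequality on a finite grid and interpolate using the envelope. Outside an event of probability $O(n^{-p})$, for any $p$, the sample mean of the envelope is bounded. Outside the same event, the sample means of $l(\theta',\cdot)-l(\theta,\cdot)$ and $\nabla^2l(\theta',\cdot)$ are within any prescribed distance of their expectations for all $\theta'\in\Theta^+$.

By identifiability and compactness, $n^{-1}\log q(\cdot,x)$ is then uniformly concave on a fixed neighbourhood of $\theta$. Outside that neighbourhood it lies a fixed amount below its value at $\theta$. This gives the first bound in (a), and $|\Delta|\le C|S|/n$. The rest of (a) and (b), and the bound on $\beta$, follow from Taylor expansion, Rosenthal's inequality and Lindeberg's theorem.

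Put $h=I^{-1}S/\sqrt n$ and $\Lambda=(\nabla^2\log q+nI)/\sqrt n$. Expanding the likelihood equation gives
$$\beta^i=I^{ij}\{\Lambda_{jk}h^k+\tfrac12E_\theta(l_{jkm})h^kh^m\}+o_P(1).$$
In the joint normal limit, $E(\Lambda_{jk}\mid h)=E_\theta(l_{jk}l_m)h^m$. Also $E[(1\{|Z|>z\}-\alpha)h^kh^m]=\kappa I^{km}$, by (7). The limit in (c) is therefore
$$\kappa I^{ij}I^{km}\{E_\theta(l_{jk}l_m)+\tfrac12E_\theta(l_{jkm})\}.$$
This has the stated form because $\partial_kI_{jm}=-E_\theta(l_{jkm})-E_\theta(l_{jm}l_k)$. ∎

### 8.2. A lower bound for matching priors

Define
$$W(\theta)=\int\{1-\varphi(\theta,x)\}c(x)\,dx,\qquad N_r(\theta)=n^{d/2}\pi_n\{B(\theta,r/\sqrt n)\}.$$
By (1), $W\le\pi_n$.

**Lemma 2.** *For each $r\ge1$ there is $\delta>0$ such that, for large $n$:*

*(a) $W\ge\delta N_r$ almost everywhere on $\Theta$;*

*(b) $e^{y(x)}\ge\delta N_r(\hat\theta)$ for almost every $x\in G_n$ with $\hat\theta\in\Theta$;*

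*(c) $N_1(\theta')\le\exp\{C(1+\sqrt n|\theta-\theta'|)\}N_1(\theta)$ for all $\theta,\theta'\in\Theta$.*

*Proof.* Let $K\ge1$ be the least number such that $N_1(\theta')\le e^KN_1(\theta)$ for all $\theta,\theta'\in\Theta$ with $|\theta-\theta'|\le n^{-1/2}$. It is finite, since $N_1$ is continuous and positive. Path distance in $\Theta$ is comparable to Euclidean distance, so
$$N_1(\theta')\le\exp\{CK(1+\sqrt n|\theta-\theta'|)\}N_1(\theta). \tag{9}$$
Choose $R$ so that $A_\theta=G_n\cap\{\sqrt n|\Delta|\le R\}$ has $P_\theta$-probability at least $(1+\alpha)/2$ for large $n$. Let $x\in A_\theta$ satisfy (2), and put $m=n^{d/2}\int\pi_n(\theta')L(\theta',x)\,d\theta'$.

Lemma 1(a) gives $m\ge\delta N_r(\theta)$. Together with (9), it also shows that the part of this integral outside $B(\theta,CK/\sqrt n)$ is at most $\alpha m/2$, if $C$ is large. The rejected part of the integral equals $\alpha m$, and $\pi_nL\le e^y$ wherever $\varphi>0$. Hence $\alpha m/2\le CK^de^y$, and
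$$e^{y(x)}\ge\delta K^{-d}N_r(\theta).$$
Now $c\ge e^{y-z^2/2}q(\theta,\cdot)$, and $E_\theta[(1-\varphi)1_{A_\theta}]\ge(1-\alpha)/2$ at regular $\theta$. Therefore $\pi_n\ge W\ge\delta K^{-d}N_r$ almost everywhere.

Take $r=3$ and integrate over $\Theta\cap B(\theta,n^{-1/2})$. This gives $N_1(\theta)\ge\delta K^{-d}N_1(\theta')$ whenever $|\theta-\theta'|\le n^{-1/2}$. Thus $K\le C+d\log K$, so $K$ is bounded. All three claims follow; for (b), take $\theta=\hat\theta$. ∎

### 8.3. An exact flux identity

For $g\in C_c^\infty(\mathbb R^d)$, let $\xi=I^{-1}\nabla g$ and $Q_g=n\{g(\hat\theta)-g(\theta)\}-\xi(\theta)\cdot S$. Taylor's formula gives
$$Q_g=\nabla g\cdot\beta+\tfrac n2\,\Delta^{\top}\nabla^2g\,\Delta+O\big(n|\Delta|^3\|g\|_{C^3}\big). \tag{10}$$

**Lemma 3.** *The function $W$ has weak gradient $\nabla W=\pi_nE_\theta(\varphi S)\in L^1(\Theta)$, and*
$$\int_\Theta W\operatorname{div}\xi-\int_{\partial\Theta}W\,\mathbf n\cdot\xi=\mathbb E_n[(\varphi-\alpha)Q_g]. \tag{11}$$
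*Moreover, $\pi_n\{\operatorname{dist}(\cdot,\partial\Theta)\le r/\sqrt n\}=O(n^{-1/2})$ for each $r\ge1$.*

*Proof.* Let $\theta,\theta'$ be regular. By (1),
$$\{\varphi(\theta',x)-\varphi(\theta,x)\}\{c(x)-\pi_n(\theta')q(\theta',x)\}\ge0 .$$
Integrate in $x$ and use exact coverage at both points:
$$W(\theta')-W(\theta)\le\pi_n(\theta')\int\varphi(\theta,x)\{q(\theta',x)-q(\theta,x)\}\,dx .$$
Put $\theta'=\theta+sh$, integrate against a nonnegative test function, divide by $s$ and let $s\downarrow0$. The map $\theta\mapsto q(\theta,\cdot)$ is continuously differentiable into $L^1$, and translation of $\pi_n$ is continuous in $L^1$. So $h\cdot\nabla W\le h\cdot\pi_nE_\theta(\varphi S)$ as distributions. Replacing $h$ by $-h$ gives equality.

Apply (4) to $g(\theta)-g(\hat\theta)$. Since $E_\theta S=0$, we get $\int\xi\cdot\nabla W+\mathbb E_n[(\varphi-\alpha)Q_g]=0$. Integration by parts gives (11), with boundary values understood as traces.

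Finally, choose $g$ with $\nabla g=\mathbf n$ on $\partial\Theta$, so that $\mathbf n\cdot\xi\ge\delta$. By (10), Lemma 1 and $W\le\pi_n$, identity (11) gives $\int_{\partial\Theta}W\le C$. Since $N_{2r}$ is continuous, Lemma 2(a) passes to the trace, so $\int_{\partial\Theta}N_{2r}$ is bounded. By Fubini's theorem, this integral is at least $\delta\sqrt n$ times the prior mass of the stated layer. ∎

## 9. Identification of the limit: Proof of Theorem 2

Item 3 implies item 2. To see that item 2 implies item 1, view $\mathbb E_nD_n$ as the total variation distance between two joint laws of $(\theta,x)$ with the same $x$-marginal. It is therefore 2-Lipschitz in the prior, in total variation. By Lemma 1 it tends to zero for each fixed continuous positive prior, and such priors are dense among probability densities.

Now assume item 1.

*Step 1: the regions.* Given $x$, let $p$ be the posterior density of $Z$. Then $p(Z)/\gamma(Z)\to1$ in joint probability. By (1) and (2), $\pi_nq/c$ is $p(Z)$ divided by a posterior $\alpha$-quantile of $p(Z)$. That quantile converges in probability to $\gamma(0)e^{-z^2/2}$, the unique $\alpha$-quantile of $\gamma(Z)$ under the normal law. Hence $\pi_nq/c-e^{(z^2-|Z|^2)/2}\to0$ in probability.

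We have $W/\pi_n=E_\theta[(1-\varphi)c/(\pi_nq)]$, and the integrand lies in $[0,1]$. So, by (7),
$$\mathbb E_n\big|\varphi-1\{|Z|>z\}\big|\to0,\qquad\|W-\kappa\pi_n\|_1\to0,\qquad\|\nabla W\|_1=o(\sqrt n). \tag{12}$$
The last claim uses Lemma 3 and the symmetry of the normal law.

*Step 2: weak convergence.* By (10), (12) and Lemma 1,
$$\mathbb E_n[(\varphi-\alpha)Q_g]=\frac\kappa2\int\pi_n(\operatorname{div}\xi+\Gamma\cdot\xi)+o(1)\|g\|_{C^2}+O(n^{-1/2})\|g\|_{C^3},$$
uniformly in $g$. Insert this into (11) and replace $W$ by $\kappa\pi_n$. Whenever $\mathbf n\cdot\xi=0$ on $\partial\Theta$, we obtain
$$\Big|\int\pi_n\mathcal Lg\Big|\le o(1)\|g\|_{C^2}+Cn^{-1/2}\|g\|_{C^3}. \tag{13}$$
Taking $\mathcal Lg=h-\int h\pi_*$ shows that $\pi_n\to\pi_*$ weakly.

*Step 3: strong convergence.* This step follows Allard's (1986) strong constancy lemma; see also De Philippis and Rindler (2016). Fix an open set $O$ whose closure lies in the interior of $\Theta$. Choose $\rho_n\to0$ with $\sqrt n\rho_n\to\infty$ and $\rho_n\|\nabla W\|_1\to0$.

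By (12), mollifying $\pi_n$ at scale $\rho_n$ changes it by $o(1)$ in $L^1(O)$. Mollification commutes with $\mathcal L$ up to a uniform error $O(\rho_n)\|g\|_{C^2}$. Applying (13) to the mollification of $g\in C_c^\infty(O)$ therefore gives
$$\Big|\int(\pi_n-\pi_*)\mathcal Lg\Big|\le o(1)\|g\|_{C^2}.$$
By the Hahn–Banach and Riesz theorems, $\mathcal L^*(\pi_n-\pi_*)=\sum_{|j|\le2}\partial^j\nu_{j,n}$ on $O$, where the measures $\nu_{j,n}$ tend to zero in total variation. Mollify at a sufficiently fine scale and shrink $O$ slightly. Up to errors that are $o(1)$ in $L^1$, we may then assume that $\pi_n$ and the $\nu_{j,n}$ are smooth.

Apply a parametrix of the elliptic operator $\mathcal L^*$. On compact subsets of $O$,
$$\pi_n-\pi_*=\sum_jT_j\nu_{j,n}+\mathcal R(\pi_n-\pi_*),$$
where $\mathcal R$ has a smooth kernel and the $T_j$ are pseudodifferential operators of order at most zero. Such operators are of weak type $(1,1)$ (Stein, 1993, Ch. VI), so the sum tends to zero in measure. The last term tends to zero by Step 2. Thus $\pi_n\to\pi_*$ in measure on $\Theta$, and Scheffé's lemma gives item 3. ∎

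## 10. Matching in the Gaussian shift model

### 10.1. Overview

In this section $d\ge2$, constants $C$ depend only on $d$, and $z$ is sufficiently large in terms of $d$.

Local limits of $\pi_n$ may oscillate infinitely fast. To allow for this, $\theta$ and $x$ now range over $\Omega=\mathbb R^d\times(0,1)$, with Lebesgue measure. The second coordinate is a *label*. Integrals include the label, while distances and derivatives ignore it.

Put $t=(|\theta-x|^2-z^2)/2$, and define the constant $a$ by $\gamma(\theta-x)=\alpha ae^{-t}$. Then $\alpha\asymp z^{d-2}e^{-z^2/2}$ and $a\le C$. In polar coordinates about $x$,
$$a\,d\theta=w(t)\,dt\,d\mathbf e,\qquad w(t)=\{1+O(z^{-2})\}(1+2t/z^2)^{d/2-1}\,1\{t>-z^2/2\},$$
where $d\mathbf e$ is the uniform probability on directions and labels.

**Definition 2.** A *Gaussian solution* consists of measurable functions $u:\Omega\to\mathbb R$ and $y:\Omega\to(-\infty,\infty]$, and a Radon measure $\mu$ on $\mathbb R^d$ that is at least the projection of $e^u\,d\theta$. We require that $N(\theta)=\mu\{B(\theta,1)\}$ be positive, that
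$$H:=\sup_{|\theta-\theta'|\le z}\log\frac{N(\theta')}{N(\theta)}<\infty,$$
and that, with $m=\gamma*\mu$ and $\varphi=1\{u(\theta)-y(x)<t\}$,
$$a\int\varphi\,e^{-t}\,dx=1\quad\text{for a.e. }\theta, \tag{G1}$$
$$a\int\varphi\,e^{u-t}\,d\theta\le m(x)\quad\text{for a.e. }x,\text{ with equality if }y(x)<\infty. \tag{G2}$$

These are the coverage and credibility conditions. Write $\ell=\log m$. We first bound the oscillation of a Gaussian solution by $O(\log z)$. We then prove an entropy inequality whose error terms are smaller than its main terms by a power of $z$.

### 10.2. Bounds on the oscillation

**Lemma 4.** *With $M=C\log z$, every Gaussian solution satisfies, almost everywhere,*
$$|u(\theta)-\ell(x)|+|\log N(\theta)-\ell(x)|\le M\Big(1+\frac{|\theta-x|}z\Big),\qquad|y(x)-\ell(x)|\le M. \tag{14}$$

*Proof.* We have $N(\theta)\le e^{H(1+|\theta-x|/z)}N(x)$, and $m(x)\ge N(x')/C$ for $|x-x'|\le1$.

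*Lower bound on $y$.* The part of $m(x)$ contributed from outside $B(x,C(z+H))$ is at most $\alpha m(x)/2$. On the rejected set, $e^{u-t}<e^y$. So (G2) gives
$$y\ge\ell-b,\qquad b=C\log(z+H).$$

*Lower bound on $u$.* Fix $\theta$ satisfying (G1). The set
$$\{x:\ell(x)+|x-\theta|^2/2\le u(\theta)+b+z^2/2\}$$
is closed and convex, because $m(x)e^{|x|^2/2}$ is a Laplace transform. Almost every $x$ outside it rejects $\theta$. It therefore has mass at least $1-\alpha$ under $\gamma(\cdot-\theta)$.

Let $z_1$ be the upper $2\alpha$-quantile of the univariate standard normal law. Then $0\le z^2-z_1^2\le C\log z$. By the separating hyperplane theorem, the convex set contains the closed ball of radius $z_1$ about $\theta$. Hence
$$u(\theta)\ge\ell(x)-C\log(z+H)\qquad\text{if }|x-\theta|=z_1. \tag{15}$$
Let $|x'-x''|=z_1$. Apply (15) with $x=\theta+x''-x'$, exponentiate, and integrate over $\theta\in B(x',1)$. This gives $\log N(x')\ge\log N(x'')-C\log(z+H)$. Since $d\ge2$, any two points within distance $z$ are joined by two steps of length $z_1$. So $H\le C\log(z+H)$, and therefore $H\le C\log z$.

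It follows that $|\ell-\log N|\le C\log z$, and that both $u$ and $y$ are at least $\ell-C\log z$.

*Upper bound on $y$.* Fix $x$ and consider the shell $-A-1\le t\le-A$, where $A=C_1\log z$. Its mass under $a\,d\theta$ is at least $1/2$, and $\mu\{B(x,z)\}\le z^Cm(x)$. By Markov's inequality and the lower bound on $u$, we have $|u-\ell(x)|\le C_2\log z$ on half of the shell. Here $C_2$ does not depend on $C_1$.

If $y(x)>\ell(x)+A+1+C_2\log z$, all these points are rejected. The left side of (G2) is then at least $\frac14z^{C_1-C_2}m(x)$, which is impossible for $C_1=C_2+1$.

*Upper bound on $u$.* We now have $y(x)\le\ell(\theta)+C_3(2+|t|/z^2)\log z$. If $u(\theta)\ge\ell(\theta)+2C_3\log z+2$, rejection of $\theta$ forces $t>1$. This contradicts (G1), because $a\int_{t>0}e^{-t}dx=1$. ∎

### 10.3. The entropy inequality

For the rest of this section, assume that $\mu$ equals the projection of $e^u\,d\theta$. Let $\langle\cdot\rangle_x$ denote expectation under the posterior density $e^{u(\theta)-\ell(x)}\gamma(\theta-x)$ on $\Omega$. Put
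$$\mathrm{KL}(x)=\langle u\rangle_x-\ell(x),\qquad\Xi(x)=\alpha^{-1}\big\langle(\alpha-\varphi)(u-y)+1\{t>0\}-\alpha\big\rangle_x .$$
Thus $\mathrm{KL}(x)$ is the relative entropy of the posterior with respect to $\gamma(\cdot-x)$. By (14), both functions are bounded in terms of $d$ and $z$. Let $\omega$ be the convolution of $e^{-|x|}$ with $e^{-\sqrt z|x|}$.

**Proposition 2.** *There is $z_0(d)$ such that, for $z\ge z_0(d)$, every such solution satisfies*
$$\int\omega\,m\,\Xi\,dx\ \ge\ \frac12\int\omega\,m\,\mathrm{KL}\,dx .$$

The point of $\Xi$ is that its finite-sample analogue has asymptotically nonpositive mean, by (4).

To set up the proof, let $X_0$ and $U$ be independent, with densities on $\mathbb R^d$ proportional to $m(x)e^{-|x|}$ and $e^{-|x|}$ respectively. Let $\mathbf e$ be an independent uniform direction. Put
$$X=X_0+U/\sqrt z,\qquad\theta_*=X+z\mathbf e,$$
and give $X$ and $\theta_*$ independent uniform labels. Define
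$$v(\theta)=u(\theta)-\ell(X_0),\qquad\lambda=\ell(X)-\ell(X_0),\qquad\eta=y(X)-\ell(X_0),$$
$$v_*=v(\theta_*),\qquad V=u(\theta_*)-\ell(X),\qquad\mathcal E=E\,\mathrm{KL}(X)+EV^2<\infty.$$
Write $E'(\cdot)=E(\,\cdot\,e^{|U|/4})$. In integrals over $\theta$, $t$ means $t(\theta,X)$.

**Weights.** We have $\nabla\ell(x)=\langle\theta-x\rangle_x$. Hence $|\nabla\ell|\le CM$ by (14), and $|\nabla\ell|^2\le2\,\mathrm{KL}$ by the variational formula for relative entropy. The log density of $X_0$ is thus $CM$-Lipschitz, and $CM/\sqrt z\le1/20$ for large $z$. Consequently $|\lambda|\le|U|/20$, and the conditional density of $U$ given $X$ is at most $Ce^{-19|U|/20}$. So $E'h\le CEh$ for every nonnegative function $h$ of $(X,\theta_*)$.

Next,
$$\lambda^2\le z^{-1}|U|^2\int_0^1|\nabla\ell(X_0+sU/\sqrt z)|^2ds.$$
Given $U$, the density of $X_0+sU/\sqrt z$ is at most $Ce^{|U|/20}$ times the marginal density of $X$. Since $v_*=V+\lambda$, we conclude that
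$$E'\lambda^2\le Cz^{-1}\mathcal E,\qquad E'v_*^2\le C\mathcal E. \tag{16}$$
Also $|V|\le2M$, so $e^{6|v_*|/\sqrt z}\le Ce^{|U|/4}$.

**Averaging in the radius.** Given $X_0$, the log density of $X$ is $\sqrt z$-Lipschitz. Let $p_t$ be the conditional density of $X+\sqrt{z^2+2t}\,\mathbf e$. Then $|\log(p_t/p_0)|\le2|t|/\sqrt z$. Put $\varpi(t)=w(t)p_t(\theta_*)/p_0(\theta_*)$, read as zero where $w(t)=0$. Polar coordinates give, for nonnegative or integrable $\Phi$,
$$E\,a\!\int\Phi(v(\theta),t)\,d\theta=E\int_{\mathbb R}\Phi(v_*,t)\,\varpi(t)\,dt, \tag{17}$$
where
$$\varpi(t)\le Ce^{3|t|/\sqrt z},\qquad|\varpi(t)-1|\le Cz^{-1/2}(1+|t|)e^{3|t|/\sqrt z}.$$

Let $k(t)=e^{-t}1\{t>0\}$. For $|s|\le1$ and real $v$, the function $k(t+s-v)-k(t+s)$ has integral zero in $t$, and
$$\int|k(t+s-v)-k(t+s)|\,(1+|t|)e^{3|t|/\sqrt z}\,dt\le C|v|e^{3|v|/\sqrt z}.$$
So (17) yields, for $|s|\le1$ and Borel $A\subset\mathbb R$,
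$$E\,a\!\int|k(t+s-v)-k(t+s)|\,1\{v\in A\}\,d\theta\le CE'\big[|v_*|1\{v_*\in A\}\big], \tag{18}$$
$$\Big|E\,a\!\int v\,\{k(t)-k(t-v)\}\,d\theta\Big|\le Cz^{-1/2}\mathcal E. \tag{19}$$

### 10.4. Decorrelation of directions

**Lemma 5.** *Condition on $X_0$. Let $|s|\le1$, and let $\bar v$ be a measurable function on $\Omega$ with $|\bar v|\le b\le z$. Put*
$$\Phi(\theta,t)=k(t+s-\bar v(\theta))-k(t+s),\qquad T=a\int\Phi(\theta,t)\,d\theta.$$
*Then $|T|\le Cb$ and*
$$ET^2\le Cz^{-1/4}\,b\;E\,a\!\int|\Phi(\theta,t)|\,d\theta .$$

*Proof.* Let $\Psi(\theta,t)=\int_{-\infty}^t\Phi(\theta,t')\,dt'$. Both $|\Phi|$ and $|\Psi|$ are bounded by
$$h(t)=1\{|t+s|\le b\}+b\,e^{-(t+s-b)}1\{t+s>b\},$$
and $\int hw\,dt\le Cb$. This proves the first claim. Both functions vanish when $|\theta-x|\le z/2$.

Fix $\theta,\theta'$. For $x$ at distance at least $z/2$ from both, let $\mathbf e_1,\mathbf e_2$ be the directions of $x-\theta$ and $x-\theta'$. Put $\sigma^2=1-(\mathbf e_1\cdot\mathbf e_2)^2$, $\delta=z^{-1/4}$, and
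$$Y(x)=\frac{\mathbf e_1-(\mathbf e_1\cdot\mathbf e_2)\mathbf e_2}{|x-\theta|\,(\sigma^2+\delta^2)} .$$
Write $t=t(\theta,x)$ and $t'=t(\theta',x)$. Then
$$Y\cdot\nabla_xt'=0,\qquad Y\cdot\nabla_xt=1-\frac{\delta^2}{\sigma^2+\delta^2},\qquad|Y|\le\frac1{z\delta},\qquad|\operatorname{div}Y|\le\frac C{z^2\delta^2}.$$
If $p$ is the conditional density of $X$, it follows that $|\operatorname{div}Y+Y\cdot\nabla\log p|\le C\delta$.

Since $t'$ is constant along $Y$, we have $\int\operatorname{div}\{p\,\Psi(\theta,t)Y\}\,\Phi(\theta',t')\,dx=0$. Expanding the divergence gives
$$\big|E[\Phi(\theta,t)\Phi(\theta',t')]\big|\le E\Big[h(t)\Big(\frac{\delta^2}{\sigma^2+\delta^2}+C\delta\Big)|\Phi(\theta',t')|\Big].$$
Because $d\ge2$, the average of $\delta^2/(\sigma^2+\delta^2)$ over $\mathbf e_1$ is at most $C\delta$. Integrate first against $a\,d\theta$, in polar coordinates about $X$, and then against $a\,d\theta'$. This gives the second claim. ∎

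The next lemma shows that the HPD threshold fluctuates much less than the prior.

**Lemma 6.** $E'\eta^2\le CM^2z^{-1/8}\mathcal E$.

*Proof.* The function
$$F(s)=a\int e^{v-t}1\{t>v-s\}\,d\theta=e^sa\int k(t+s-v)\,d\theta$$
is nondecreasing, and (G2) says that $F(\eta)=e^\lambda$. Its analogue for $v=0$ is $F_0(s)=\int_{-s}^\infty we^{-t}dt$. For $0<s\le1$, we have $F_0(s)\ge1+s/2$ and $F_0(-s)\le1-s/2$.

Suppose that $|\eta|>s$ and $|\lambda|\le s/8$. Then, for one choice of sign,
$$\Big|a\int\{k(t\pm s-v)-k(t\pm s)\}\,d\theta\Big|\ge s/12 .$$
Split the integral over the three sets
$$|v|\le c_0s,\qquad c_0s<|v|\le z^{1/8}s,\qquad|v|>z^{1/8}s.$$
By Lemma 5, the first part is at most $s/36$ in absolute value if $c_0=c_0(d)$ is small. So one of the other two is at least $s/36$ in absolute value. For the second part, use Chebyshev's inequality, Lemma 5 and (18). For the third, use Markov's inequality and (18). The result is
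$$P(|\eta|>s)\le P(|\lambda|>s/8)+\frac Cs\,E'\Big[|v_*|\big(z^{-1/8}1\{|v_*|>c_0s\}+1\{|v_*|>z^{1/8}s\}\big)\Big].$$
Multiply by $2s$ and integrate over $(0,1)$. By (16), $E\min(\eta^2,1)\le Cz^{-1/8}\mathcal E$.

Finally, $\eta-\lambda=y(X)-\ell(X)$ is a function of $X$ bounded by $M$. Hence
$$E'(\eta-\lambda)^2\le CM^2\{E\min(\eta^2,1)+E\lambda^2\},$$
and (16) completes the proof. ∎

### 10.5. Proof of Proposition 2

Since $\langle\varphi\rangle_X=\alpha$, the definition of $\Xi$ gives
$$e^\lambda(\Xi-\mathrm{KL})(X)=e^\lambda(\lambda-1)+a\int e^vk(t)\,d\theta-a\int v\,e^{v-t}1\{t>v-\eta\}\,d\theta .$$
Now $e^\lambda(\lambda-1)\ge-1=-a\int k(t)\,d\theta$. Therefore
$$e^\lambda(\Xi-\mathrm{KL})(X)\ \ge\ a\int(e^v-1-v)k(t)\,d\theta+a\int v\{k(t)-k(t-v)\}\,d\theta-\mathrm{Rem}, \tag{20}$$
where
$$\mathrm{Rem}=a\int|v|\,e^{v-t}\,1\{v-t\text{ lies between }0\text{ and }\eta\}\,d\theta.$$

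*The first two terms.* We have $\varpi\ge1/2$ on $[0,1]$. By (17), the first term has expectation at least $E\min(v_*^2,1)/C$. Since $|V|\le2M$, (16) shows that this is at least $EV^2/(CM^2)-Cz^{-1}\mathcal E$. The second term is controlled by (19).

*The remainder when $|\eta|\le1$.* Here $e^{v-t}\le e$ on the domain of integration. On the part where $|v|\le z^{1/24}|\eta|$, we have $|t|\le2z^{1/24}|\eta|$, so this part contributes at most $Cz^{1/12}\eta^2$. The other part contributes at most
$$Ca\int|v|\,1\{|t-v|\le z^{-1/24}|v|\}\,d\theta.$$
By (17), its expectation is at most $Cz^{-1/24}E'v_*^2$.

*The remainder when $|\eta|>1$.* By (14), $|\eta|\le M+|\lambda|$ and $|v|\le M(2+|t|/z^2)+|\lambda|$. So $|t|$ and $|v|$ are at most $A=C(M+|\lambda|)$ on the domain of integration. The mass of that domain under $ae^{v-t}d\theta$ is at most $F(\eta)=e^\lambda$ if $\eta>0$. It is at most $\int_{-A}^Aw\,dt\le CA^d$ if $\eta<0$. In both cases,
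$$\mathrm{Rem}\le CM^{d+1}e^{|U|/4}\eta^2 .$$

Combining these bounds with Lemma 6 gives
$$E[e^\lambda\Xi(X)]\ \ge\ E[e^\lambda\mathrm{KL}(X)]+\frac{EV^2}{CM^2}-CM^{d+3}z^{-1/24}\mathcal E .$$
We have $E(e^\lambda\mid X)\ge1/C$ and $M=C\log z$. For large $z$, the right side is therefore at least $\frac12E[e^\lambda\mathrm{KL}(X)]$. Finally, $e^\lambda=m(X)/m(X_0)$, so $E[e^\lambda h(X)]$ is a fixed positive multiple of $\int\omega mh\,dx$ for every bounded $h$. ∎

## 11. Proof of the main theorem

Choose $\alpha_0(d)$ so that $\alpha\le\alpha_0(d)$ makes $z$ large enough for Section 10, with $M/z\le1/2$. Return to the notation of Section 8, and define
$$\Upsilon_n(\theta,x)=(\alpha-\varphi)(u-y)+1\{t>0\}-\alpha-\alpha D_n(x)^2 .$$
By (8), $(\alpha-\varphi)(u-y-t)\ge0$. Hence $\Upsilon_n\ge-|t|-2$.

Truncate $u$ and $y$ at $\pm j$ and apply (4). Truncation multiplies $u-y$ by a factor in $[0,1]$, so the truncated version of $(\alpha-\varphi)(u-y)$ is still at least $-|t|$. Fatou's lemma gives $\mathbb E_n[(\alpha-\varphi)(u-y)]\le0$. By Lemma 1, the probability that $t>0$ tends to $\alpha$. Therefore
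$$\mathbb E_n\Upsilon_n\le-\alpha\,\mathbb E_nD_n^2+o(1). \tag{21}$$
By Theorem 2, it suffices to prove that $\liminf\mathbb E_n\Upsilon_n\ge0$.

### 11.1. Local limits

Given a centre $\theta_0$, put
$$\tilde\theta=\{nI(\theta_0)\}^{1/2}(\theta-\theta_0),\qquad\tilde x=\{nI(\theta_0)\}^{1/2}(\hat\theta-\theta_0).$$

**Lemma 7.** *For each $\varepsilon>0$ there is a continuous, compactly supported $\omega_\varepsilon$, with $0\le\omega_\varepsilon\le\omega$ and $\omega_\varepsilon=\omega$ on the unit ball, such that*
$$\liminf_{n\to\infty}\frac{\mathbb E_n[1_{G_n}\omega_\varepsilon(\tilde x)\Upsilon_n]}{\pi_n\{|\tilde\theta|\le1\}}\ge-\varepsilon$$
*for every sequence of centres $\theta_0\in\Theta$ with $\sqrt n\operatorname{dist}(\theta_0,\partial\Theta)\to\infty$.*

*Proof.* We may pass to subsequences.

*Compactness.* Add the same constant to $u$ and $y$ so that $\mu_n=e^u\,d\tilde\theta$ gives mass one to the unit ball. On $G_n$, put $\nu_n=\gamma(0)^{-1}q(\hat\theta,x)\,dx$, so that $P_\theta=\gamma(0)L\,\nu_n$ there. By Lemma 1, $\gamma(0)L/\gamma(\tilde\theta-\tilde x)\to1$ uniformly for bounded $\tilde\theta,\tilde x$. Since $\tilde x$ is asymptotically standard normal under $P_{\theta_0}$, its distribution under $\nu_n$ converges vaguely to Lebesgue measure.

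By Lemma 2, the measures $\mu_n$ grow at most exponentially, and $u$ and $y$ are locally bounded below, all uniformly in $n$. Along a subsequence we therefore have vague convergence of:

- the measures $\mu_n$, to a measure $\mu$;
- the distribution of $(\tilde\theta,u)$ under Lebesgue measure, on $\mathbb R^d\times\mathbb R$;
- the distribution of $(\tilde x,y)$ under $\nu_n$, on $\mathbb R^d\times(-\infty,\infty]$.

By Markov's inequality, no Lebesgue mass escapes to $u=\infty$. The last two limits thus have Lebesgue first marginals. Represent them by their conditional quantile functions, which are functions $u$ and $y$ on $\Omega$. Fatou's lemma shows that $\mu$ is at least the projection of $e^u\,d\theta$. Lemma 2(a) shows that $N>0$ and $H<\infty$. The Gaussian bound on $L$ gives
$$\gamma(0)\int L\,d\mu_n-m(\tilde x)\to0,$$
uniformly over $x\in G_n$ with $\tilde x$ bounded.

*The limit is a Gaussian solution.* The set of ties $\{u-y=t\}$ is null in $\Omega^2$. Otherwise, by the Cauchy–Schwarz inequality, two of its sections at spatially distinct points $x,x'$ would meet in positive measure. That is impossible, since $\theta\cdot(x-x')$ is constant on their intersection.

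Integrate the coverage equality against continuous compactly supported functions of $(\tilde\theta,u)$. Since ties are null, the limit is (G1). Next, integrate (2) against continuous compactly supported functions of $(\tilde x,y)$. For nonnegative test functions, lower semicontinuity gives the inequality in (G2). If the support lies in $\{y<\infty\}$, then $\varphi e^{u-t}\le e^y$ is bounded there, and we obtain equality.

*No concentration.* By Lemma 4, the limiting $y$ is finite almost everywhere. If $u$ tended to infinity along regular points with $\tilde\theta$ bounded, (8) would force their rejection probabilities to zero. Those probabilities equal $\alpha$. So $u$ is locally essentially bounded, uniformly for large $n$, and $\mu$ equals the projection of $e^u\,d\theta$. Proposition 2 therefore applies.

*Conclusion.* Put
$$D(x)=\int\gamma(\theta-x)\big(1-e^{u(\theta)-\ell(x)}\big)_+\,d\theta.$$
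The integrand is a bounded continuous function of $(\theta,u)$ with Gaussian decay. Hence $D_n(x)-D(\tilde x)\to0$, uniformly over $x\in G_n$ with $\tilde x$ bounded.

The ratio in the lemma equals $\gamma(0)\iint\omega_\varepsilon\Upsilon_nL\,d\mu_n\,d\nu_n$. Since $\Upsilon_n\ge-|t|-2$, the integrand is locally bounded below, and its negative part has uniformly small tails in $\tilde\theta$. The discontinuity sets $\{u-y=t\}$ and $\{t=0\}$ are null in the limit. By Fatou's lemma for weak convergence, the lower limit of the ratio is at least
$$\alpha\int\omega_\varepsilon\,m\,(\Xi-D^2)\,dx .$$
With $\omega$ in place of $\omega_\varepsilon$, this is nonnegative, by Proposition 2 and Pinsker's inequality $2D^2\le\mathrm{KL}$.

Finally, $N(0)=1$, so (14) gives $m(x)\le e^{M+|x|/2}$. Also $\omega(x)\le Ce^{-|x|}$, and $\Xi$ is bounded in terms of $d$ and $z$. A single truncation $\omega_\varepsilon$ therefore changes the displayed quantity by at most $\varepsilon$ for all limits at once. ∎

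### 11.2. Summation over the parameter space

By Lemma 3, we can choose $r_n\to\infty$ so slowly that
$$\pi_n\{\operatorname{dist}(\cdot,\partial\Theta)\le2r_n/\sqrt n\}\to0.$$
Let $\Theta_n$ be the set of points of $\Theta$ at distance at least $r_n/\sqrt n$ from the boundary. For large $n$, the ratio in Lemma 7 is at least $-2\varepsilon$ for every centre in $\Theta_n$. Put
$$\chi_n(x)=\frac{1_{G_n}(x)}{\int\omega_\varepsilon}\int_{\Theta_n}\omega_\varepsilon(\tilde x)\,\det\{nI(\theta_0)\}^{1/2}\,d\theta_0 .$$
Fubini's theorem gives $n^{d/2}\int_{\Theta_n}\pi_n\{|\tilde\theta|\le1\}\,d\theta_0\le C$. Hence $\mathbb E_n[\chi_n\Upsilon_n]\ge-C\varepsilon$, with $C$ independent of $\varepsilon$.

By continuity of $I$, there are constants $b_n\to1$ with $0\le\chi_n\le b_n$. By Lemma 1 and the choice of $r_n$, $\chi_n\to1$ in joint probability. Since $t$ is bounded in $L^2$,
$$b_n\mathbb E_n\Upsilon_n\ \ge\ \mathbb E_n[\chi_n\Upsilon_n]-\mathbb E_n[(b_n-\chi_n)(|t|+2)]\ \ge\ -C\varepsilon-o(1).$$
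As $\varepsilon$ is arbitrary, (21) gives $\mathbb E_nD_n^2\to0$. Theorem 2 now yields Theorem 1. ∎

## 12. Proof deferred from Section 3

We prove Proposition 1. The finite case is the argument of Müller and Norets (2016), with ties allowed. The passage to the limit follows the strategy of Bewley (1972).

Fix $n$. Let $\zeta(x)$ be the oscillation of $\log q(\cdot,x)$ over $\Theta$, so that $\sup_\theta E_\theta\zeta<\infty$. Partition $\Theta$ into finitely many cells of positive volume and diameter at most $1/j$. Let $q_j$ be $q$ evaluated at one representative of each cell.

*The finite problem.* For a prior density $\pi$ constant on cells, the HPD rejection vectors at $x$ are the maximizers of $\int\varphi\,d\theta$ subject to $\int(\varphi-\alpha)\pi q_j\,d\theta\le0$. The constraint is always binding. By Berge's maximum theorem and Aumann (1965), the possible vectors of excess rejection probabilities $E_\theta\varphi-\alpha$ form a correspondence in $\pi$ with closed graph and nonempty compact convex values. Each such vector is orthogonal to the vector of prior masses.

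The Gale–Nikaido–Debreu lemma (Debreu, 1959, §5.6) states that a bounded correspondence on the simplex with these properties contains a nonpositive vector at some point. This gives $(\pi_j,\varphi_j,c_j)$ satisfying (1)–(3) for $q_j$. As before, $\pi_j>0$ and coverage is exact.

*Uniform bounds.* Fix $\theta_0$, and put $u=\log\pi_j$ and $v=\log\{c_j/q(\theta_0,\cdot)\}$. By (1),
$$(\alpha-\varphi_j)(u-v)\ge\alpha(1-\alpha)|u-v|-2\zeta.$$
By (4), some representative $\theta_1$ therefore has $E_{\theta_1}|v-u(\theta_1)|\le C$. For every event $A$ and every $K$,
$$P_\theta(A)\le P_\theta(\zeta>K)+e^KP_{\theta_1}(A).$$
So $v-u(\theta_1)$ is tight under $P_\theta$, uniformly in $\theta$ and $j$. Each cell is rejected with probability $\alpha$ and accepted with probability $1-\alpha$, which forces $|u-u(\theta_1)|\le C$. Hence $|\log\pi_j|\le C$ and $|v|\le C+\zeta$.

*The limit.* Pass to weak-star limits $\pi$, $\varphi$ and $c/q(\theta_0,\cdot)$, the last on each set $\{\zeta\le K\}$. Exact coverage passes to the limit, and $\int\pi_jq_j\,d\theta\to m(x):=\int\pi q\,d\theta$.

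For a positive function $h$ on $\Theta$, let $R_j(h)$ be the largest value of $\int\psi$ over $0\le\psi\le1$ with $\int(\psi-\alpha)\pi_jh\le0$. Rescaling $\psi$ shows that
$$|\log R_j(h)-\log R_j(h')|\le2\|\log(h/h')\|_\infty.$$
By separability, a subsequence of the $R_j$ converges at every continuous positive $h$. So $\int\varphi_j\,d\theta=R_j(q_j(\cdot,x))$ converges pointwise, and its limit equals $\int\varphi\,d\theta$ almost everywhere.

By (1) and (2),
$$\int(c_j-\pi_jq_j)_+\,d\theta=c_j\int\varphi_j\,d\theta-\alpha\int\pi_jq_j\,d\theta.$$
Weak lower semicontinuity of the left side now gives, for almost every $x$,
$$\int\varphi\,(c-\pi q)\,d\theta\ \le\ \int(c-\pi q)_+\,d\theta\ \le\ c\int\varphi\,d\theta-\alpha m .$$
Thus $\int\varphi\pi q\,d\theta\ge\alpha m$. Both sides have integral $\alpha$ in $x$, by exact coverage, so equality holds throughout. This is (2). It also gives (1) after $\varphi$ is changed on a null set. ∎
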